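# A Shared Seed Removes Tokenization Multiplicity Almost as Well as the Best Mixture of Non-Recovering Tokenizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can emit one string under several tokenizations, so two users may pay different prices for the same text. Canonical generation prevents this by changing the model's distribution. A random seed shared by all users can prevent it while preserving each user's distribution exactly, on average over the seed. The drawback is a loss of *diversity*, the entropy of the output given the seed.

We show that an efficient sampler keeps nearly as much diversity as a computationally unbounded benchmark. Take any model whose outputs have finite expected length $N$ in characters, and any way of writing it as a mixture of distributions that are each canonical for some non-recovering tokenizer. With $K$ model calls per character, our sampler comes within $N/K$ nats of the diversity of that mixture. No mixing or bounded-memory assumption is needed. Against mixtures that allow $b$ tokenizations of each prefix, the gap is at most $N\log(1+b/K)$.

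We also prove that, for black-box samplers, the number of calls must grow linearly in $b$ up to logarithmic factors. When the vocabulary is part of the input, it is NP-hard to come within a constant of the best mixture using a mixture of the same kind. Finally, we determine the exact optimum for single-pass samplers.

## 1 Introduction

Suppose a newspaper pays an LLM provider by the token to suggest headlines. Two editors, Lena and Omar, submit the same article. Each wants a faithful sample from the model, and they would like their suggestions to be independent. If they happen to receive the same headline, the newspaper expects the same tokens on both invoices. How much of this can the provider deliver?

Chatzi et al. (2025) showed that standard generation fails the last requirement: deployed models produce the same string with different tokenizations, and hence at different prices. Their remedy, canonical generation, masks every token that would make the output non-canonical. This changes the distribution of strings. They observe a small drop in performance, and note that their guarantee for token sequences does not extend to strings. They ask for strategies that go beyond next-token masking, and for a theory that covers stochastic tokenizers.

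We study samplers that preserve the model's distribution over token sequences, and therefore the joint distribution of text and price. All users of a prompt share a seed, and each also has private randomness. The seed and the text together must determine the tokens. This is easy if the seed determines everything, but then Lena and Omar always get the same headline. The problem is to leave as much entropy as possible to the private randomness.

One way to proceed is to let the seed select a tokenizer, together with a distribution that is canonical for it, so that these distributions average to the model. Finding the best such mixture is a global optimization problem over all outputs of the model. Its solution can depend on how an early token boundary affects text arbitrarily far ahead.

Our main result, Theorem 3, shows that a left-to-right sampler nearly matches the best mixture of non-recovering tokenizers, for every model with finite expected output length $N$. The sampler knows no tokenizer and only requests next-token distributions. With $\lceil N/\varepsilon\rceil$ calls per character, its gap over the entire output is at most $\varepsilon$ nats. Theorem 4 gives a second bound, which vanishes already at one call per character if the model follows a deterministic or stochastic non-recovering tokenizer. Theorems 5 and 6 show that the benchmark must be restricted in some way, and that the sampler must be allowed slightly more freedom than the benchmark.

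**Further related work.** Vieira et al. (2025) study local and global conditioning on canonicity, both of which can change the distribution of strings. Artola Velasco et al. (2025) change the pricing rule and charge per character. Shared randomness that preserves marginal distributions underlies distortion-free watermarks (Kuditipudi et al., 2024) and coupled generation (Corvelo Benz et al., 2025).

The closest samplers come from steganography, where a receiver must recover tokens from text. SyncPool (Qi et al., 2024) uses a shared key to choose among prefix-related tokens. Look-ahead Sync (Feng et al., 2025) saves entropy by using the key only among indistinguishable token sequences. Thus, the idea that a shared seed can resolve tokenization without distortion is not ours. Our contribution is the comparison with the best mixture on every model, together with the lower bounds.

Our sampler is a particle filter that generates its own observations. For one particle, its weight recursion is the Monte Carlo approximation of Buckman and Neubig (2018, Section 3.3.2). Related methods give character-level access to token-level models (Vieira et al., 2024; Hayase et al., 2025) and unbiased estimates of string probabilities (Snæbjarnarson et al., 2026). Our second-moment expansion follows Cérou et al. (2011) and Andrieu et al. (2018), and our use of Jensen's inequality resembles that of Huggins and Roy (2019). Quantitative bounds in that literature typically assume bounded potentials or mixing. We replace these assumptions with a Kraft-type inequality, Lemma 8, which is the main new step.

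## 2 Preliminaries

**Tokens and tokenizers.** Let $\Sigma$ be a finite alphabet with an end symbol $\dashv$. The vocabulary $V$ is a finite set of nonempty strings that contains every single character. The symbol $\dashv$ occurs in no longer token, and it can only appear last in a token sequence, which is then called *complete*.

We write $s\cdot t$ for the sequence $s$ followed by the token $t$, $\mathrm{dec}(s)$ for the string that $s$ spells, and $\ell(s)=|\mathrm{dec}(s)|$. The symbols $\preceq$ and $\prec$ denote prefixes and proper prefixes. A tokenizer assigns to each string $u$ one *canonical* tokenization $\mathrm{enc}(u)$. It is *non-recovering* if prefixes of canonical sequences are canonical. BPE, Unigram and Wordpiece have this property (Chatzi et al., 2025).

**Models.** Fix a prompt. A model $d$ assigns a next-token distribution $d_s$ to each incomplete sequence $s$, and a *call* returns $d_s$. For $r\preceq s$, let $d(r\to s)$ be the product of the next-token probabilities leading from $r$ to $s$, and let $d(s)=d(\emptyset\to s)$.

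Standard generation produces a complete sequence $S$ and a string $\sigma=\mathrm{dec}(S)$. Our only assumption on models is
$$N:=\mathbb E|\sigma|<\infty .$$
In particular, $H(\sigma)\le H(S)\le N\log|V|$. Logarithms are natural and arithmetic is exact.

## 3 Can Lena and Omar Share a Seed and Still Receive Different Answers?

They can, but how different their answers can be depends on the sampler's resources. We first make the requirements precise.

**Definition.** A *scheme* for $d$ is a random seed $R$ together with a distribution $d^R$ over complete sequences. Given $R$, users sample independently from $d^R$. The scheme

- is *lossless* if $\mathbb E[d^R(s)]=d(s)$ for every complete $s$;
- is *multiplicity-free* if, almost surely, $\mathrm{dec}$ is injective on the support of $d^R$;
- has *width at most $b$* if, almost surely, each string is spelled by at most $b$ distinct prefixes of sequences in that support.

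The *diversity* of a lossless scheme is $D=H(\sigma\mid R)$, and its *diversity loss* is
$$\Delta=H(\sigma)-D=I(R;\sigma).$$

The loss $\Delta$ is the expected KL-divergence of the string distribution served under a fixed seed from the model's string distribution. By data processing, it also bounds the mutual information between one user's string and the strings of all other users.

Our benchmark is
$$\Delta_b^*=\inf\{\Delta:\ \text{lossless, multiplicity-free schemes for } d \text{ of width at most } b\}.$$
There is no computational restriction in this infimum.

A scheme has width one exactly when almost every $d^R$ is supported on the canonical sequences of some non-recovering tokenizer. Indeed, the prefixes of the support define a partial tokenizer, which extends to all other strings by appending single characters. Thus $\Delta_1^*$ is the loss of the best mixture of non-recovering tokenizers. For models with finitely many outputs, $\Delta_1^*+H(S\mid\sigma)$ is the graph entropy (Körner, 1973) of the graph that joins two outputs when they have distinct prefixes spelling the same string.

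A *generator* is an algorithm that accesses the model through calls, and whose shared and private randomness have laws that do not depend on the model. It is *valid* if it implements a lossless, multiplicity-free scheme for every model over $V$. It is *single-pass* if it alternates between calling the model on its current output and irrevocably appending one token. Let $e_i$ indicate that $S$ has a token boundary after character $i$, and pad both $\sigma$ and $e$ with a dummy symbol after the end.

**Proposition 1.** *On every model, every valid single-pass generator satisfies*
$$\Delta\ \ge\ \sum_{i\ge1} I(\sigma_i;\,e_{<i}\mid\sigma_{<i}).$$
*One valid single-pass generator attains equality on every model.*

The proof is in Appendix A. Multiplicity can therefore be removed losslessly with no extra calls, but all the information that past boundaries carry about the next character must be given to the seed. For example, suppose the model outputs the token $\mathtt x$ or the token $\mathtt{xy}$ with equal probability and then stops. It has no multiplicity, yet every valid single-pass generator has zero diversity on it.

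## 4 Removing Tokenization Multiplicity through Shared Resampling

We first describe a generator that uses more calls to keep more diversity. We then compare it with the benchmark, and finally show which restrictions in the comparison are unavoidable.

### 4.1 A Sampling Algorithm with Private Characters and Shared Boundaries

The generator maintains a distribution $\pi$ over token sequences that extend the text emitted so far. Private randomness chooses the next character. The seed chooses only among tokenizations of the same string, and it retains $K$ of them, with replacement. The seed consists of independent standard Gumbel variables $g_{k,s}$, one for each $k\le K$ and each nonempty token sequence $s$.

> **Algorithm 1: Shared resampling with parameter $K\ge1$**
>
> Start with the empty text $u$ and with $\pi=d_\emptyset$, viewed as a distribution over one-token sequences. Repeat:
>
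> 1. Privately draw $s\sim\pi$. Let $c$ be character $|u|+1$ of $\mathrm{dec}(s)$. Emit $c$, set $u\leftarrow uc$, and condition $\pi$ on $\{s: u\preceq\mathrm{dec}(s)\}$.
> 2. Let $A=\{s:\pi(s)>0,\ \mathrm{dec}(s)=u\}$ and $\beta=\pi(A)$. If $A$ is empty, go to step 1.
> 3. For $k=1,\dots,K$, let $s^k=\arg\max_{s\in A}\{\log\pi(s)+g_{k,s}\}$.
> 4. If $c={\dashv}$, return $s^1$.
> 5. Remove $A$ from $\pi$. For each $k$ and each $t\in V$, add mass $\beta\, d_{s^k}(t)/K$ to $s^k\cdot t$.

**Proposition 2.** *For every $K\ge1$, Algorithm 1 is valid, has width at most $K$, and makes at most $K|\sigma|$ calls. Its output tokens can be recovered from the seed and $\sigma$ with at most $K|\sigma|$ calls.*

The proof is in Appendix B. The support of $\pi$ has at most $KL|V|$ elements, where $L$ is the maximum token length, so the remaining work is also polynomial.

### 4.2 Shared Resampling Competes with Every Scheme of Bounded Width

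Let $\Delta_K$ denote the diversity loss of Algorithm 1. The following is our main result.

**Theorem 3.** *For every vocabulary, every model with $N<\infty$, and all integers $K,b\ge1$,*
$$\Delta_K\ \le\ \Delta_b^*+N\log\Big(1+\frac bK\Big).$$
*In particular, $K=\lceil bN/\varepsilon\rceil$ gives $\Delta_K\le\Delta_b^*+\varepsilon$.*

The proof, in Appendix C, considers the probability $a(s)$ that Omar receives the same string as Lena, given that Lena receives the sequence $s$. A second-moment calculation bounds $a(s)$ by a sum over the prefixes of $s$. The bound can be poor for an individual output. However, it can be summed over the support of any competing scheme of width $b$, because that support contains few tokenizations of each string. The result is
$$\sum_{s\in\text{support}} a(s)\,(1+b/K)^{-\ell(s)}\le1 .$$
This inequality limits the entropy of the competitor, in the same way that Kraft's inequality limits the entropy of a source that admits a short code.

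As an example, suppose that the model's text has an arbitrary distribution and is tokenized by a random non-recovering tokenizer chosen independently of the text. Then $\Delta_1^*=0$, so $\Delta_K\le N/K$. The algorithm needs no information about these tokenizers, and their number does not enter the bound.

The order $N/K$ cannot be improved for Algorithm 1. Let a model repeat $B$ times the following block: encode a fair bit as either $\mathtt{xy}$ or $\mathtt x\cdot\mathtt y$, and then print that bit. Here $N=3B+1$ and $\Delta_2^*=0$. Given the seed, the algorithm prints $\mathtt 1$ with a probability distributed as $\mathrm{Bin}(K,1/2)/K$. Pinsker's inequality gives $\Delta_K\ge B/(2K)$.

For small $K$, a different bound can be much better. Call $\kappa$ a *stochastic non-recovering tokenizer* if it specifies, for each nonempty string $u$, a distribution $\kappa_u$ over the tokens that are suffixes of $u$, and tokenizes from right to left:
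$$\kappa(t_1\cdots t_n\mid\sigma)=\prod_{j=1}^n\kappa_{\mathrm{dec}(t_1\cdots t_j)}(t_j).$$
Point masses give exactly the deterministic non-recovering tokenizers. Unigram sampling over the full lattice (Kudo, 2018) is another example: take $\kappa_u$ to be the law of the last token when $u$ is tokenized.

**Theorem 4.** *For every model with $N<\infty$, every $K\ge1$, and every stochastic non-recovering tokenizer $\kappa$,*
$$\Delta_K\le\mathbb E_\sigma\,\mathrm{KL}\big(d(\cdot\mid\sigma),\,\kappa(\cdot\mid\sigma)\big).$$
*Moreover, fix any tokenizer. Let $T$ be the expected number of output tokens, and let $m$ be the expected number of indices $j$ for which $S_j$ differs from the last token of $\mathrm{enc}(\mathrm{dec}(S_{\le j}))$. Then $\Delta_K\le m\log(eLT/m)$, where the bound is zero if $m=0$.*

The proof is in Appendix D. In particular, if the model is already canonical for a non-recovering tokenizer, users receive independent strings.

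### 4.3 Limits of Lossless Generation

Without a bound on width, zero loss is always possible: let the seed list one sample from $d(\cdot\mid\sigma)$ for every string $\sigma$. The next theorem shows that an efficient generator cannot compete with this scheme.

**Theorem 5.** *Let $V=\{\mathtt x,\mathtt y,\mathtt{xy},\mathtt 0,\mathtt 1,\dashv\}$. Suppose that a valid generator makes at most $KN$ calls in expectation on every model over $V$. For all integers $h,B\ge1$ and $b=2^h$, there is a model whose outputs all have length $N=3hB+1$ and on which*
$$\Delta\ \ge\ \Delta_b^*+B\log\frac{b}{2e(1+4hK)} .$$

The proof is in Appendix E. If $b\ge64$ and $K\le b/(100h)$, the gap is at least $(N-1)/(3h)$. Thus the dependence of $K$ on $b$ in Theorem 3 is necessary up to logarithmic factors. With $B=1$, the theorem shows that guaranteeing $\Delta=o(N)$ on all models requires exponentially many calls.

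Algorithm 1 is multiplicity-free on complete outputs, but it may use $K$ tokenizations of a prefix while competing with schemes that use one. This freedom is also needed.

**Theorem 6.** *Fix $c>0$. Suppose that an algorithm takes a vocabulary and an explicit list of complete sequences and, in expected polynomial time, implements a lossless scheme of width one for the uniform distribution on that list, with $\Delta\le\Delta_1^*+c$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is in Appendix F. By Theorem 3, the same loss is attainable efficiently with width $\lceil N/c\rceil$.

## 5 Discussion and Future Work

**What is preserved.** Losslessness holds on average over the seed. A provider that fixes one seed for a prompt serves $d^R$, whose string distribution is at expected divergence $\Delta$ from the model's. Re-encoding the output of standard generation avoids this effect, but it changes the distribution of tokens and, in general, of prices.

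**Equal prices and equal tokens.** We require the seed and the text to determine the whole tokenization. If only equal prices are wanted, the seed can fix the token count and users can regenerate until they match it. This loses at most the entropy of the count, but it discards whole outputs and leaves tokenization multiplicity in place. Theorems 5 and 6 do not apply to that weaker requirement.

**Cost.** Algorithm 1 makes calls per character rather than per token, and we have not evaluated it experimentally. It remains open whether another generator improves on the rate $1/K$ for fixed $b$.

## 6 Conclusions

A shared seed can remove tokenization multiplicity while preserving each user's distribution of tokens, text and price. For every model with finite expected output length $N$, shared resampling does so with $K$ calls per character, and keeps the diversity of the best mixture of non-recovering tokenizers up to $N/K$ nats. Competing with wider schemes requires, up to logarithmic factors, proportionally more calls.

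## Appendix A: Proof of Proposition 1

Fix a valid single-pass generator and a model $d$. We claim that, for almost every seed, there are no sequence $s$ and tokens $t\prec t'$ such that both $s\cdot t$ and $s\cdot t'$ are prefixes of possible outputs.

Otherwise, by countability, one triple $(s,t,t')$ has this property on a set of seeds of positive probability. Change the model as follows. After $s\cdot t'$, it stops. After $s\cdot t$, it spells the rest of $t'$ in single characters and stops. The generator still reaches both prefixes under the same seeds, because it does so before calling any changed distribution. Losslessness on the new model forces it to complete them as prescribed, for almost every seed. The two outputs spell the same string, contradicting validity.

The variables $\sigma_{\le i},e_{<i}$ determine the finished tokens $s$ and the current partial token $v$. By the claim, $e_i=1$ exactly when $s\cdot v$ is a prefix of a possible output under the seed. Hence $e_i$ is a function of $(R,\sigma_{\le i},e_{<i})$ and, by induction, of $(R,\sigma_{\le i})$. Therefore
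$$D=\sum_iH(\sigma_i\mid\sigma_{<i},e_{<i},R)\le\sum_iH(\sigma_i\mid\sigma_{<i},e_{<i}).$$
Subtracting from $H(\sigma)=\sum_i H(\sigma_i\mid\sigma_{<i})$ proves the bound.

For equality, let the seed consist of independent uniform variables $U_{s,v}$, and spell each token one character at a time. Draw each character privately from its conditional law under $d_s$. After reaching the partial token $v$, end the token exactly when
$$U_{s,v}<\frac{d_s(v)}{\sum_{t\succeq v}d_s(t)},$$
where $d_s(v)=0$ if $v\notin V$. No seed variable is used twice in a run, so the scheme is lossless. The seed and the text determine the boundaries, so it is multiplicity-free. Finally, $\sigma_i$ is independent of $R$ given $\sigma_{<i},e_{<i}$, which gives equality. ∎

## Appendix B: Proof of Proposition 2

**Weights.** We define functions of the seed by induction on string length. Put $w(\emptyset)=\alpha(\emptyset)=1$. For a sequence $r\cdot t$ and a nonempty string $u$, put
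$$\nu(r\cdot t)=w(r)\,d_r(t),\qquad \alpha(u)=\sum_{\mathrm{dec}(s)=u}\nu(s).$$
If $\alpha(u)>0$, let $s_u^k$ maximize $\log\nu(s)+g_{k,s}$ over the tokenizations $s$ of $u$, and set
$$w(s)=\frac{\alpha(u)}K\,\big|\{k:s_u^k=s\}\big| .$$
If $\alpha(u)=0$, set $w(s)=0$ for these tokenizations.

Let $\mathcal F_i$ be generated by the variables $g_{k,s}$ with $\ell(s)\le i$. For $|u|=i$, the values of $\nu$ on the tokenizations of $u$ are $\mathcal F_{i-1}$-measurable. By the Gumbel-Max trick (Maddison et al., 2014), given $\mathcal F_{i-1}$ the sequences $s_u^k$ are independent with law $\nu/\alpha(u)$.

For a function $\varphi$ on these tokenizations, write $w(\varphi)=\sum_sw(s)\varphi(s)$, and likewise for $\nu$. For nonnegative $\varphi,\psi$ we obtain
$$\mathbb E[w(\varphi)\mid\mathcal F_{i-1}]=\nu(\varphi),\qquad \mathrm{Cov}\big(w(\varphi),w(\psi)\mid\mathcal F_{i-1}\big)\le\frac{\alpha(u)\,\nu(\varphi\psi)}K. \tag{1}$$
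Iterating the first identity shows that, for $0\le i<\ell(s)$,
$$\mathbb E[\nu(s)\mid\mathcal F_i]=w(r)\,d(r\to s), \tag{2}$$
where $r$ is the longest prefix of $s$ with $\ell(r)\le i$. In particular, $\mathbb E\,\nu(s)=d(s)$.

**Relation to the algorithm.** Fix the seed, and let $P(u)$ be the probability that the emitted text starts with $u$. For $u$ not containing $\dashv$, we claim that $P(u)\pi$, at the start of the next round, is the restriction of $\nu$ to
$$\{r\cdot t:\ \mathrm{dec}(r)\preceq u\prec\mathrm{dec}(r\cdot t)\}.$$

This holds for the empty string. Suppose it holds for $u$. After step 1 emits $c$, the measure $P(uc)\pi$ is the further restriction to sequences whose strings start with $uc$. These include all tokenizations of $uc$. Hence $P(uc)\beta=\alpha(uc)$, and step 3 selects the sequences $s_{uc}^k$. Step 5 replaces the tokenizations $s$ of $uc$ by their extensions $s\cdot t$, with unnormalized masses $w(s)d_s(t)=\nu(s\cdot t)$. This proves the claim for $uc$. If $P(uc)=0$, all the measures involved vanish.

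It follows that $\alpha,\nu,w\le1$. When $c={\dashv}$, we have $\beta=1$. Thus, for a complete $s$ spelling $u$,
$$d^R(s)=\alpha(u)\,\mathbf 1\{s_u^1=s\},\qquad \mathbb E[d^R(s)\mid\mathcal F_{\ell(s)-1}]=\nu(s). \tag{3}$$

By (2) and (3), $\mathbb E\,d^R(s)=d(s)$. These numbers sum to one, so the algorithm halts almost surely and is lossless. By (3), it is multiplicity-free. Every nonempty prefix of an output is one of the $K$ sequences selected for its string, so the width is at most $K$.

The algorithm makes one initial call and at most $K$ calls for each character except the last. Running it with the characters of $\sigma$ prescribed recovers $s^1_\sigma$. ∎

## Appendix C: Proof of Theorem 3

For every nonempty sequence $s$ with $d(s)>0$, define
$$a(s)=\frac{\mathbb E[\nu(s)\,\alpha(\mathrm{dec}(s))]}{d(s)},\qquad \theta(s)=\frac{a(s)}K,$$
and put $\theta(\emptyset)=1$. For an incomplete sequence $r$ and a string $u$, let
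$$F(r,u)=\sum_{s\succeq r:\ \mathrm{dec}(s)=u}d(r\to s).$$
This is the probability that standard generation, continued from $r$, passes through a tokenization of $u$.

**Lemma 7.** *If $s$ is nonempty, $d(s)>0$ and $u=\mathrm{dec}(s)$, then*
$$a(s)\le\sum_{r\prec s}\theta(r)\,F(r,u).$$

*Proof.* Let $n=|u|$. For $0\le i<n$, consider the bounded martingales
$$X_i=\mathbb E[\nu(s)\mid\mathcal F_i],\qquad Y_i=\mathbb E[\alpha(u)\mid\mathcal F_i].$$
They start at $d(s)$ and $F(\emptyset,u)$, and end at $\nu(s)$ and $\alpha(u)$. Applying (2) to each tokenization of $u$ gives
$$Y_i-Y_{i-1}=\sum_{\mathrm{dec}(r')=u_{\le i}}\big(w(r')-\nu(r')\big)F(r',u).$$
Similarly, $X_i-X_{i-1}=0$ unless $s$ has a prefix $r$ with $\ell(r)=i$. In that case,
$$X_i-X_{i-1}=\big(w(r)-\nu(r)\big)\,d(r\to s),$$
and (1) yields
$$\mathbb E[(X_i-X_{i-1})(Y_i-Y_{i-1})]\le\frac{d(r\to s)F(r,u)}K\,\mathbb E[\nu(r)\alpha(u_{\le i})]=d(s)\,\theta(r)F(r,u).$$
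Martingale increments at different times are orthogonal. Thus $\mathbb E[\nu(s)\alpha(u)]$ equals $X_0Y_0$ plus the sum of these expectations. Dividing by $d(s)$ proves the lemma. ∎

**Lemma 8.** *Let $\mathcal C$ be a set of complete sequences of positive probability on which $\mathrm{dec}$ is injective. Suppose that each string is spelled by at most $b$ prefixes of members of $\mathcal C$. Then, with $\lambda=1+b/K$,*
$$\sum_{s\in\mathcal C}a(s)\,\lambda^{-\ell(s)}\le1 .$$

*Proof.* Assume that $\mathcal C$ is nonempty. Let $\mathcal P$ be the set of proper prefixes of its members, including $\emptyset$. For $r\in\mathcal P$ and $n\ge\ell(r)$, let $p_r(n)$ be the probability that standard generation continued from $r$ produces more than $n$ characters in total. Note that $p_r(\ell(r))=1$. Define the finite sums
$$G_n=\sum_{r\in\mathcal P:\ \ell(r)\le n}\theta(r)p_r(n),\qquad G_n'=\sum_{r\in\mathcal P:\ \ell(r)<n}\theta(r)p_r(n).$$
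Then $G_0=1$.

Fix $n\ge1$ and $r\in\mathcal P$ with $\ell(r)<n$. As $u$ ranges over strings of length $n$, the events measured by $F(r,u)$ are disjoint. Those for which $u$ ends in $\dashv$ have total probability $p_r(n-1)-p_r(n)$. The others have total probability at most $p_r(n)$.

Now sum Lemma 7 over the sequences $s$ with $\ell(s)=n$. Each string occurs at most once in $\mathcal C$ and at most $b$ times in $\mathcal P$. Hence
$$A_n:=\sum_{s\in\mathcal C:\ \ell(s)=n}a(s)\le G_{n-1}-G_n',\qquad \sum_{s\in\mathcal P:\ \ell(s)=n}a(s)\le b\,G_n' .$$
The second inequality gives
$$G_n=G_n'+\frac1K\sum_{s\in\mathcal P:\ \ell(s)=n}a(s)\le\lambda G_n'.$$
Substituting into the first gives
$$\lambda^{-(n-1)}A_n\le\lambda^{-(n-1)}G_{n-1}-\lambda^{-n}G_n .$$
The right side telescopes and $G_n\ge0$, so $\sum_n\lambda^{-(n-1)}A_n\le1$. Since $\lambda\ge1$, the lemma follows. ∎

*Proof of Theorem 3.* By (3), the probability of a complete string $u$ given the seed is $\alpha(u)$. The diversity of Algorithm 1 is therefore $D_K=\mathbb E[-\log\alpha(\sigma)]$. Since $\alpha(\mathrm{dec}(s))$ is $\mathcal F_{\ell(s)-1}$-measurable, (3) also gives
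$$\mathbb E[\alpha(\sigma)\mid S=s]=\frac{\mathbb E[d^R(s)\,\alpha(\mathrm{dec}(s))]}{d(s)}=a(s).$$
By Jensen's inequality,
$$D_K\ge\mathbb E_{S\sim d}[-\log a(S)]. \tag{4}$$
The right side is finite, because $a(S)\le1$ and $D_K\le H(\sigma)$.

Let $(R',q^{R'})$ be any lossless, multiplicity-free scheme of width at most $b$. Its diversity is $D'=\mathbb E[-\log q^{R'}(S)]$, and its output also has law $d$. Almost surely, the support of $q^{R'}$ satisfies the hypotheses of Lemma 8. Taking expectations under this scheme, and using (4) and Jensen's inequality, we get
$$D'-D_K-N\log\lambda\ \le\ \mathbb E\log\frac{a(S)\lambda^{-\ell(S)}}{q^{R'}(S)}\ \le\ \log\mathbb E_{R'}\sum_{s\in\mathrm{supp}\,q^{R'}}a(s)\lambda^{-\ell(s)}\ \le\ 0 .$$
Thus $\Delta_K\le H(\sigma)-D'+N\log\lambda$. Taking the infimum over schemes completes the proof. ∎

## Appendix D: Proof of Theorem 4

Whenever the denominators are positive, define
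$$\bar d_v(t)=\frac1{\alpha(v)}\sum_{\mathrm{dec}(r)=v}w(r)d_r(t),\qquad \rho_{vt}(t)=\frac1{\alpha(vt)}\sum_{\mathrm{dec}(r)=v}w(r)d_r(t).$$
Then $\bar d_v$ is a distribution on $V$, and $\rho_u$ is a distribution on the tokens that are suffixes of $u$.

Write the output as $S=t_1\cdots t_n$, and let $u_j=\mathrm{dec}(S_{\le j})$. Since $\alpha(u_j)\rho_{u_j}(t_j)=\alpha(u_{j-1})\bar d_{u_{j-1}}(t_j)$, telescoping gives
$$-\log\alpha(\sigma)+\sum_j-\log\rho_{u_j}(t_j)=\sum_j-\log\bar d_{u_{j-1}}(t_j). \tag{5}$$

Summing (2) and (3) over the completions of a nonempty sequence $s$ shows that
$$\mathbb E[Z\,\mathbf 1\{s\preceq S\}]=\mathbb E[Z\,\nu(s)]$$
for every nonnegative $\mathcal F_{\ell(s)-1}$-measurable $Z$. We apply this to the nonnegative terms of both sums in (5). Since cross-entropy is at least entropy,
$$\mathbb E\sum_j-\log\rho_{u_j}(t_j)=\sum_u\mathbb E[\alpha(u)H(\rho_u)]\le\sum_u\mathbb E\Big[\alpha(u)\sum_t\rho_u(t)\log\frac1{\kappa_u(t)}\Big]=\mathbb E[-\log\kappa(S\mid\sigma)]$$
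and
$$\mathbb E\sum_j-\log\bar d_{u_{j-1}}(t_j)=\sum_r\mathbb E\Big[w(r)\sum_td_r(t)\log\frac1{\bar d_{\mathrm{dec}(r)}(t)}\Big]\ge\sum_rd(r)H(d_r)=H(S),$$
where $r$ ranges over incomplete sequences. Hence $D_K\ge H(S)-\mathbb E[-\log\kappa(S\mid\sigma)]$, and so
$$\Delta_K\le\mathbb E[-\log\kappa(S\mid\sigma)]-H(S\mid\sigma).$$
This is the first claim.

For the second, let $p=m/T$. Let $\kappa_u$ put mass $1-p$ on the last token of $\mathrm{enc}(u)$, and spread the remaining mass uniformly over all of the at most $L$ suffix tokens of $u$. Then
$$\mathbb E[-\log\kappa(S\mid\sigma)]\le(T-m)\log\frac1{1-p}+m\log\frac Lp\le m\log\frac{eLT}m. \qquad ∎$$

## Appendix E: Proof of Theorem 5

**The models.** Identify $[b]$ with $\{0,1\}^h$. A *table* $f$ assigns a tag in $[b]$ to every node $z_{\le j}\in[b]^j$, for $1\le j\le B$.

The model $d^f$ outputs $B$ blocks and stops. In block $j$, it chooses $z_j\in[b]$ uniformly and encodes each of its bits as either $\mathtt{xy}$ or $\mathtt x\cdot\mathtt y$. It then prints the $h$ bits of $f(z_{\le j})$. It follows this rule after every prefix of the right shape, whether or not the earlier tag bits agree with $f$. After any other prefix, it stops. Each call therefore reads at most one entry of $f$. We choose $f$ uniformly at random.

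**A scheme of width $b$.** Independently for the root and each internal node, and for each tag that appears among its children, the seed picks a uniformly random child with that tag. At each node, the user privately draws a uniform child and moves to the child that the seed picked for the same tag.

This scheme is lossless and multiplicity-free. Given the seed, the text of the first $j-1$ blocks determines $z_{<j}$, so the width is at most $b$. At each node, the tag of a uniform child has collision probability at most $2/b$ in expectation over $f$. Entropy is at least minus the logarithm of the collision probability. By the chain rule and Jensen's inequality, the diversity $D'$ of this scheme satisfies
$$\mathbb E_fD'\ge B\log(b/2). \tag{6}$$

**An arbitrary generator.** There are finitely many tables. Thus, for almost every seed, the generator is multiplicity-free and supported on the outputs of $d^f$ for all $f$ simultaneously. Fix such a seed, and identify an output with its path $z\in[b]^B$.

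If $z$ is a possible output under $f$, choose a smallest set $J_f(z)$ of nodes such that, with positive probability, the generator outputs $z$ and reads only entries in $J_f(z)$. For $p\in(0,1)$, put
$$\omega_f(z)=p^B(1-p)^{|J_f(z)|}.$$
Put $\omega_f(z)=0$ if $z$ is not a possible output. We claim that
$$\mathbb E_f\sum_z\omega_f(z)\le1. \tag{7}$$

For $y\in[b]^B$, let $f[z,y]$ be the table obtained by overwriting the tags along $z$ with $y$. If $f$ and $y$ are independent and uniform, then $f[z,y]$ is uniform for each $z$. It therefore suffices to prove that $\sum_z\omega_{f[z,y]}(z)\le1$ for fixed $f$ and $y$.

We use the argument behind the set-pair inequality of Tuza (1987). Mark each node independently with probability $p$. Say that $z$ *wins* if it is a possible output under $f[z,y]$, all of its $B$ nodes are marked, and no other node of $J_{f[z,y]}(z)$ is marked. This has probability at least $\omega_{f[z,y]}(z)$.

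Suppose that distinct paths $z$ and $z'$ both win. Overwrite the tags along both with $y$, which is consistent on their common nodes. The resulting table agrees with $f[z,y]$ on $J_{f[z,y]}(z)$, and with $f[z',y]$ on $J_{f[z',y]}(z')$. Both outputs are therefore possible under this table, and they spell the same string. This is a contradiction. At most one path wins, which proves (7).

Let $Z$ be the output path. By (7) and Jensen's inequality, the entropy of $Z$, averaged over $f$, is at most $\mathbb E[-\log\omega_f(Z)]$. Moreover, $|J_f(Z)|$ is almost surely at most the number of calls. Averaging over seeds, and using $KN\le4hKB$, gives
$$\mathbb E_fD\le B\log\frac1p+4hKB\log\frac1{1-p}.$$
With $p=1/(1+4hK)$, the right side is at most $B\log\big(e(1+4hK)\big)$. Together with (6), this shows that some table satisfies
$$\Delta-\Delta_b^*\ge D'-D\ge B\log\frac b{2e(1+4hK)}. \qquad ∎$$

## Appendix F: Proof of Theorem 6

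We use the theorem of Zuckerman (2007) that, for every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of an $M$-vertex graph within a factor $M^{1-\varepsilon}$.

Take a graph with vertices $1,\dots,M$, edges $\eta_1,\dots,\eta_n$ and chromatic number $\chi$. To vertex $v$, assign the string
$$\mathtt x^{M+n+1}\,\mathrm{bin}(v)\dashv,$$
where $\mathrm{bin}$ is a fixed-length binary code. Tokenize it by cutting after character $v$, after character $M+i$ for each edge $\eta_i$ containing $v$, and before $\dashv$. Let the vocabulary consist of these pieces and the single characters. The construction has polynomial size.

Different vertices have different first tokens. Their sequences have distinct prefixes spelling the same string exactly when the vertices share an edge. Hence the supports of width one are exactly the independent sets.

Let $d$ be uniform on the $M$ sequences. Using the color of a uniform vertex in an optimal coloring as the seed shows that $\Delta_1^*\le\log\chi$. The assumed algorithm therefore satisfies
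$$\mathbb E\,\mathrm{KL}(d^R,d)=\Delta\le\log\chi+c .$$
With probability at least $1/2$, the seed has $\mathrm{KL}(d^R,d)\le2(\log\chi+c)$. For such a seed, data processing shows that every set $A$ with $d^R(A)\ge1/2$ satisfies
$$\tfrac12\log(M/|A|)-\log2\le2(\log\chi+c),$$
and hence $|A|\ge M/(4e^{4c}\chi^4)$.

Draw $4M$ outputs with the same seed. They form an independent set. The expected $d^R$-mass of the vertices never drawn is at most $1/4$, because $p(1-p)^{4M}\le1/(4M)$ for all $p\in[0,1]$. So the drawn set has mass at least $1/2$ with probability at least $1/2$. In total, we find an independent set of size at least $M/(4e^{4c}\chi^4)$ with probability at least $1/4$.

Amplify this probability by repetition, remove the largest set found, and recurse on the remaining graph. With high probability, this colors the graph with $\min\{M,O(\chi^4\log M)\}$ colors. The approximation ratio is $O(M^{3/4}\log M)$ and the expected running time is polynomial. Truncating long runs and applying Zuckerman's theorem gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
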